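\documentclass[11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\SV}{\Sigma_V}
\newcommand{\SE}{\Sigma_E}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\SplitBy}{\mathsf{Split}}
\newcommand{\Detach}{\mathsf{Detach}}
\newcommand{\Paint}{\mathsf{Paint}}
\newcommand{\cnt}{\mathit{counter}}
\newcommand{\latest}{\mathit{latest}}
\newcommand{\Null}{\mathit{null}}

\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}
\SetKwProg{Proc}{Procedure}{:}{}

\title{A Simple Algorithm for the Greatest Fuzzy Auto-Bisimulation\\
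of a Finite Fuzzy Graph under the G\"odel Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the G\"odel semantics, the greatest fuzzy auto-bisimulation of a finite fuzzy labeled graph can be stored as a tree, called its fuzzy partition. Nguyen proved that, for label alphabets of bounded size, this tree can be computed in time $O((m\log l+n)\log n)$, where the graph has $n$ vertices, $m$ non-zero edges and $l\geq 2$ distinct edge degrees.

We give a short, self-contained proof of this theorem. Our algorithm deletes the edges in increasing order of degree and maintains an ordinary partition of the vertices by a single splitting rule. The similarity of two vertices is the degree at which they become separated. Under the same assumptions, the running time is $O((m+n)\log n)$, so the factor $\log l$ disappears. It follows that the greatest fuzzy bisimulation between two such graphs, with $n$ vertices and $m$ non-zero edges in total, can be computed in time $O(m\log n+n^2)$.
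\end{abstract}

\section{Introduction}

Fuzzy automata, fuzzy transition systems and fuzzy Kripke models can all be viewed as graphs whose edges and vertex labels carry degrees from $[0,1]$. In a crisp graph, bisimilarity tells whether two vertices behave alike. In a fuzzy graph, the greatest fuzzy auto-bisimulation tells to what degree they do. Under the G\"odel semantics, where conjunction is the minimum, this relation amounts to a hierarchical clustering of the vertices. The present work is about computing that clustering by an algorithm that is both fast and easy to verify.

\subsection{Related Work}

Throughout, $n$ is the number of vertices, $m$ the number of non-zero edges and $l$ the number of distinct edge degrees.

In~\cite{CIJD12} \'Ciri\'c et al.\ gave algorithms for the greatest fuzzy simulations and bisimulations between fuzzy automata. In~\cite{NT21} Nguyen and Tran obtained the bound $O((m+n)n)$ for the G\"odel semantics. In~\cite{Ng21} Nguyen introduced the tree-shaped fuzzy partitions used here. For label alphabets of bounded size and $l\geq 2$, he proved that the fuzzy partition corresponding to the greatest fuzzy auto-bisimulation can be computed in time $O((m\log l+n)\log n)$ \cite[Theorems~5.1 and~5.2]{Ng21}. He derived the bound $O(m\log l\log n+n^2)$ for the greatest fuzzy bisimulation between two graphs \cite[Theorem~6.1]{Ng21}. His algorithm is a subroutine in~\cite{Ng24,Ng25}, and its bound is still the one reported in the recent paper~\cite{Ng26}. We know of no other proof of that bound. The paper~\cite{Ng26} itself combines counters with an increasing scan of degrees, for fuzzy minimax nets. Applied to graphs, such nets have a node for every pair of vertices.

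For crisp structures, the classical results are due to Hopcroft~\cite{Hop71} and to Paige and Tarjan~\cite{PT87}; the latter compute bisimilarity in time $O((m+n)\log n)$. Valmari~\cite{Val12} gave a particularly brief algorithm for deterministic automata. Jacobs and Wi{\ss}mann~\cite{JW22} gave a generic algorithm that splits sets of states by the numbers of their successors' classes and reexamines only the states affected by a change.

\subsection{Motivation and Our Contributions}

The proof in~\cite{Ng21} works with an order on trees. It develops a notion of stability for cuts of trees, specifies two operators that return coarsest stable refinements, and realizes them by three refinement procedures. These use maps keyed by sets, together with ordered maps of degrees, which cause the factor $\log l$.

We prove the theorem of~\cite{Ng21} without this apparatus, under the same assumptions and with the better bound $O((m+n)\log n)$. The simplification has three sources.
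\begin{itemize}
\item The tree is only a record of the splits, and the splitting rule never consults it. Correctness is checked directly against the definition of a fuzzy bisimulation (Lemmas~\ref{lem:bisim} and~\ref{lem:greatest}).
\item At a threshold $d$, it matters only whether an edge has degree greater than $d$. We delete the other edges, and an integer counter replaces each ordered map.
\item Starting the computation, raising the threshold and propagating a split are all handled by one rule: split by the set of vertices whose counter has just become zero or non-zero (Lemma~\ref{lem:delta}).
\end{itemize}
No external result is used, apart from sorting. In particular, the proof itself shows that the greatest fuzzy auto-bisimulation exists and is a fuzzy equivalence relation.

Several ingredients are borrowed. Refining at increasing thresholds is the plan of~\cite{Ng21}. Processing the smaller half is due to Hopcroft~\cite{Hop71}. A second, coarser partition (our coloring) and counters shared by edges are due to Paige and Tarjan~\cite{PT87}. Giving the smaller half a fresh index, so that a scan of the indices replaces a worklist, follows Valmari~\cite{Val12}; see also~\cite{JW22}. Encoding vertex labels as loops is folklore.

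\subsection{The Structure of This Work}

Sections~\ref{sec:prel} and~\ref{sec:fp} fix the definitions. Section~\ref{sec:skel} states the algorithm and proves it correct, and Section~\ref{sec:impl} bounds its running time. Section~\ref{sec:two} treats two graphs, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

We keep the terminology of~\cite{Ng21}. An ordinary partition of a set is called \emph{crisp}, and its members are called \emph{components}.

\subsection{Fuzzy Sets and Operators}

For $a,b\in[0,1]$, let $a\otimes b=\min\{a,b\}$. Let $(a\Leftrightarrow b)$ be $1$ if $a=b$, and $\min\{a,b\}$ otherwise. A \emph{fuzzy relation} between $X$ and $Y$ is a function $X\times Y\to[0,1]$. Fuzzy relations are ordered pointwise. A \emph{fuzzy equivalence relation} on $X$ is a function $f:X\times X\to[0,1]$ with $f(x,x)=1$, $f(x,y)=f(y,x)$ and $f(x,y)\otimes f(y,z)\leq f(x,z)$ for all $x,y,z\in X$.

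\subsection{Fuzzy Bisimulations}

A \emph{fuzzy graph} $G=\tuple{V,E,L,\SV,\SE}$ consists of a non-empty set $V$ of vertices, alphabets $\SV$ and $\SE$ of vertex labels and edge labels, and functions $E:V\times\SE\times V\to[0,1]$ and $L:V\to(\SV\to[0,1])$. In this paper $V$, $\SV$ and $\SE$ are always finite. An \emph{edge} is a triple $\tuple{x,r,y}$ with $E(x,r,y)>0$, and this value is its \emph{degree}.

\begin{definition}
Let $G=\tuple{V,E,L,\SV,\SE}$ and $G'=\tuple{V',E',L',\SV,\SE}$. A \emph{fuzzy bisimulation} between $G$ and $G'$ is a fuzzy relation $Z$ between $V$ and $V'$ such that, for all $x\in V$, $x'\in V'$, $p\in\SV$ and $r\in\SE$,
\begin{gather}
Z(x,x')\leq (L(x)(p)\Leftrightarrow L'(x')(p)), \label{eq:label}\\
\forall y\in V\ \exists y'\in V':\quad Z(x,x')\otimes E(x,r,y)\leq E'(x',r,y')\otimes Z(y,y'), \label{eq:forth}\\
\forall y'\in V'\ \exists y\in V:\quad Z(x,x')\otimes E'(x',r,y')\leq E(x,r,y)\otimes Z(y,y'). \label{eq:back}
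\end{gather}
When $G'=G$, we call $Z$ a \emph{fuzzy auto-bisimulation} of $G$.
\end{definition}

\begin{lemma}\label{lem:loops}
Turn every vertex label $p$ of $G$ into a new edge label, putting $E(x,p,x)=L(x)(p)$ and $E(x,p,y)=0$ for $y\neq x$. The resulting graph, which has no vertex labels, has the same fuzzy auto-bisimulations as $G$.
\end{lemma}

\begin{proof}
Let $z=Z(x,x')$, $a=L(x)(p)$ and $b=L(x')(p)$. For the edge label $p$, only $y=x$ and $y'=x'$ matter in \eqref{eq:forth} and~\eqref{eq:back}, so together they say that $z\otimes a=z\otimes b$. This holds iff $a=b$ or $z\leq\min\{a,b\}$, which is~\eqref{eq:label}.
\end{proof}

\section{Fuzzy Partitions}\label{sec:fp}

The required output is the following tree \cite[Definition~3.1]{Ng21}. Its leaves and inner nodes are called crisp blocks and fuzzy blocks in~\cite{Ng21}.

\begin{definition}\label{def:fp}
Let $f$ be a fuzzy equivalence relation on a finite non-empty set $X$, and let $d$ be its least value. The \emph{fuzzy partition corresponding to $f$} is a tree whose root has degree $d$. If $d=1$, the root is a leaf that holds $X$. Otherwise, its subtrees are the fuzzy partitions corresponding to the restrictions of $f$ to the classes of the equivalence relation $\{\tuple{x,x'}\mid f(x,x')>d\}$.
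\end{definition}

It is convenient to build a binary tree first. A \emph{splitting tree} of $V$ is a rooted tree whose leaves are the components of a crisp partition of $V$ and whose inner nodes have two children each. Leaves have degree $1$, inner nodes have degrees in $[0,1)$, and degrees never decrease from a parent to a child. A node \emph{contains} the vertices in the leaves of its subtree. For such a tree $T$, let $f_T(x,x')$ be the largest degree of a node that contains both $x$ and $x'$.

\begin{lemma}\label{lem:tree}
If $T$ is a splitting tree of $V$, then $f_T$ is a fuzzy equivalence relation. The corresponding fuzzy partition is obtained in time $O(|V|)$ by merging each node into its parent whenever the two have the same degree.
\end{lemma}

\begin{proof}
Reflexivity and symmetry are clear. If one node contains $x,y$ and another contains $y,z$, then both lie on the path from the root to the leaf of $y$, and the higher one contains $x,z$. This gives transitivity.

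Merging does not change the largest degree of a node containing $x$ and $x'$. Afterwards, every inner node has at least two children, all of larger degree. Consider an inner node of degree $d$ that contains $x$ and $x'$. Then $f_T(x,x')>d$ if they lie in the same child, and $f_T(x,x')=d$ otherwise. Within a leaf, $f_T$ equals $1$. So the merged tree satisfies Definition~\ref{def:fp}. The merging takes one top-down traversal of $T$, which has fewer than $2|V|$ nodes.
\end{proof}

\section{The Skeleton of the Algorithm}\label{sec:skel}

By Lemma~\ref{lem:loops}, we may assume that $G$ has no vertex labels. Let $D$ consist of $0$ and the edge degrees smaller than $1$.

Algorithm~\ref{alg:main} maintains a crisp partition $X_1,\ldots,X_k$ of $V$ and a \emph{color} for each vertex. An edge is \emph{live} until the algorithm deletes it; $E$ always refers to the graph before any deletion. For $r\in\SE$ and $c\geq 1$, define, with respect to the current state,
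\[
\Pre(r,c)=\{x\in V\mid \text{there is a live edge $\tuple{x,r,y}$ such that $y$ has color $c$}\}.
\]
After each deletion or change of colors, the algorithm splits the components by all these sets. The colors lag behind the partition, and the ``while'' loop lets them catch up.

\begin{algorithm}[ht]
\caption{Computing the fuzzy partition\label{alg:main}}
\Input{a finite fuzzy graph $G$ without vertex labels.}
\Output{the fuzzy partition corresponding to its greatest fuzzy auto-bisimulation.}
$X_1:=V$, $k:=1$, $j:=0$, and give every vertex the color $0$\;
let $T$ consist of the single leaf $X_1$\;
\ForEach{$d\in D$ in increasing order}{
  delete all edges of degree $d$\label{line:delete}\;
  $\Refine(d)$\;
  \While{$j<k$}{
    $j:=j+1$, and paint all vertices of $X_j$ with the color $j$\label{line:paint}\;
    $\Refine(d)$\;
  }
}
\KwRet{the tree obtained from $T$ by the merging of Lemma~\ref{lem:tree}}\;
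\BlankLine
\Proc{$\Refine(d)$}{
  \lForEach{$r\in\SE$ and $1\leq c\leq j$, in any order}{$\SplitBy(\Pre(r,c),d)$}
}
\BlankLine
\Proc{$\SplitBy(S,d)$}{
  \ForEach{component $X_i$ that meets both $S$ and $V\setminus S$}{
    let $Y$ be the smaller of $X_i\cap S$ and $X_i\setminus S$ (either one in case of a tie)\;
    $k:=k+1$, $X_k:=Y$, $X_i:=X_i\setminus Y$\;
    in $T$, give the leaf of the old $X_i$ the degree $d$ and two leaf children $X_i$ and $X_k$\;
  }
}
\end{algorithm}

We call the iteration of the main loop for a value $d$ \emph{round $d$}. Since $j\leq k\leq |V|$, the algorithm terminates.

\begin{example}
Take the union of the two graphs of \cite[Example~2.2]{Ng21}, with the vertices renamed. The edges $\tuple{u,r,v}$, $\tuple{u,r,w}$, $\tuple{u',r,v'}$ and $\tuple{u',r,w'}$ have degrees $0.6$, $1$, $1$ and $0.8$. The vertex label $p$ becomes loops of degree $1$ at $u,u'$, of degree $0.7$ at $v,v'$, and of degree $0.8$ at $w,w'$.
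\begin{itemize}
\item In round $0$, after $V$ is painted, $\Pre(r,1)=\{u,u'\}$ splits off $X_2=\{u,u'\}$.
\item In round $0.7$, the loops at $v$ and $v'$ are deleted. Then $\Pre(p,1)=\{w,w'\}$ splits $X_1$, say with $X_3=\{v,v'\}$. After $X_3$ is painted, $\Pre(r,3)=\{u'\}$ splits $X_2$.
\end{itemize}
Rounds $0.6$ and $0.8$ split nothing. With degrees written as subscripts, the output is
\[
\{\{\{u\}_1,\{u'\}_1\}_{0.7},\ \{\{v,v'\}_1,\{w,w'\}_1\}_{0.7}\}_0.
\]
\end{example}

\begin{lemma}\label{lem:inv}
The following assertions hold for Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(a)] At all times, the vertices of each component $X_i$ have a common color, which is at most $j$. If $i\leq j$, this color is $i$.
\item[(b)] Initially and after each call of $\Refine$, every set $\Pre(r,c)$ is a union of components.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (a) holds initially. Statement~\ref{line:paint} preserves it, since it paints exactly the component $X_j$. A split preserves it, since both parts keep their color and the new index exceeds $j$.

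For (b), the set $\Pre(r,c)$ is empty if $c>j$, which also covers the initial state. If $c\leq j$, then $\Refine$ splits by this set, making it a union of components. It remains one under further splits, and $\Refine$ does not change the set itself.
\end{proof}

The rounds come in increasing order, so the final $T$ is a splitting tree. Let $Z=f_T$. Thus $Z(x,x')=d$ if $x$ and $x'$ become separated in round $d$, and $Z(x,x')=1$ if they never do. Note also that in round $d$, from statement~\ref{line:delete} on, the live edges are exactly those of degree greater than $d$.

\begin{lemma}\label{lem:bisim}
$Z$ is a fuzzy auto-bisimulation of $G$.
\end{lemma}

\begin{proof}
As $Z$ is symmetric and there are no vertex labels, it suffices to check~\eqref{eq:forth}. Let $a=Z(x,x')\otimes E(x,r,y)$. We may assume that $a>0$. Let $d$ be the largest element of $D$ smaller than $a$, and consider the end of round $d$. At this moment $j=k$, so by Lemma~\ref{lem:inv}(a) each component $X_c$ is exactly the set of vertices of color $c$.

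Let $y\in X_c$. Since $a>d$, the edge $\tuple{x,r,y}$ is live, and $x$ and $x'$ lie in one component. Hence $x\in\Pre(r,c)$, and so $x'\in\Pre(r,c)$ by Lemma~\ref{lem:inv}(b). That is, there is a live edge $\tuple{x',r,y'}$ with $y'\in X_c$. Both $E(x',r,y')$ and $Z(y,y')$ exceed $d$ and belong to $D\cup\{1\}$. By the choice of $d$, both are at least $a$.
\end{proof}

\begin{lemma}\label{lem:greatest}
Every fuzzy auto-bisimulation $W$ of $G$ satisfies $W\leq Z$.
\end{lemma}

\begin{proof}
Suppose not. Consider the first split that separates a pair $x,x'$ such that $W(x,x')$ exceeds the current value $d$. The earlier splits were made in rounds $d'\leq d$, so they separated no pair $y,y'$ with $W(y,y')>d$. By Lemma~\ref{lem:inv}(a), the two vertices of any such pair currently have the same color.

The split is by a set $\Pre(r,c)$ that contains exactly one of $x$ and $x'$. Suppose it contains $x$. Then $E(x,r,y)>d$ for some $y$ of color $c$. By~\eqref{eq:forth} for $W$, there is $y'$ with $E(x',r,y')>d$ and $W(y,y')>d$. So $\tuple{x',r,y'}$ is live and $y'$ has color $c$. Hence $x'\in\Pre(r,c)$, a contradiction. If the set contains $x'$, the same argument applies with~\eqref{eq:back}.
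\end{proof}

Lemmas~\ref{lem:tree}, \ref{lem:bisim} and~\ref{lem:greatest} together give the following result.

\begin{theorem}\label{thm:correct}
For a finite fuzzy graph $G$ without vertex labels, $Z$ is the greatest fuzzy auto-bisimulation of $G$ and is a fuzzy equivalence relation. Algorithm~\ref{alg:main} returns the fuzzy partition corresponding to it.
\end{theorem}

\section{Implementation Details and Complexity Analysis}\label{sec:impl}

As in~\cite{Ng21}, the sizes of $\SV$ and $\SE$ are bounded by a constant, and comparing two degrees takes constant time. The input lists the vertices with their labels, and the edges with their degrees. We assume that $n\geq 2$ and $V=\{1,\ldots,n\}$. Other vertex names can be replaced by numbers using $O((m+n)\log n)$ comparisons.

Call an execution of statement~\ref{line:delete} or~\ref{line:paint} of Algorithm~\ref{alg:main} an \emph{update}. Updates alternate with calls of $\Refine$. For a given update, let $\Delta(r,c)$ be the set of vertices that enter or leave $\Pre(r,c)$. The implementation rests on the following observation.

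\begin{lemma}\label{lem:delta}
In the call of $\Refine(d)$ that follows an update, each call $\SplitBy(\Pre(r,c),d)$ may be replaced by $\SplitBy(\Delta(r,c),d)$. In particular, it may be omitted if $\Delta(r,c)$ is empty.
\end{lemma}

\begin{proof}
Let $S_0$ and $S$ be the values of $\Pre(r,c)$ before and after the update. By Lemma~\ref{lem:inv}(b), $S_0$ is a union of components, and it remains one under splits. Let $X$ be a component. If $X\cap S_0=\emptyset$, then $X\cap\Delta(r,c)=X\cap S$. If $X\subseteq S_0$, then $X\cap\Delta(r,c)=X\setminus S$. In both cases, $\Delta(r,c)$ and $S$ divide $X$ into the same parts.
\end{proof}

\subsection{Data Structures and Initialization}

\paragraph{Vertices and components.}
Each vertex stores its incoming edges and the index of its component. For each index $i\leq n$ there are two doubly linked lists with their lengths: the list $X_i$, which is empty for $i>k$, and an auxiliary list $M_i$, which is empty between calls of $\SplitBy$. Each leaf of $T$ stores only the index of its component, and each index $i\leq k$ has a pointer to its leaf.

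\paragraph{Counters.}
Whenever $x\in\Pre(r,c)$, there is a \emph{counter} with the \emph{key} $\tuple{x,r,c}$. Its value is the number of live edges $\tuple{x,r,y}$ such that $y$ has color $c$. Each of these edges $e$ holds a pointer $e.\cnt$ to it. For edges into vertices of color $0$, the pointer is $\Null$. An array entry $\latest[x,r]$ points to the most recently created counter whose key begins with $x,r$, and is $\Null$ if there is none. Counters are reached only through these pointers. The colors of vertices and the sets $\Pre(r,c)$ are not stored.

\paragraph{Changes.}
For $r\in\SE$ and $1\leq c\leq n$ there is a list $\Delta[r,c]$, which is empty before each update. When it receives its first element, the pair $\tuple{r,c}$ is added to a list of \emph{changed pairs}.

\medskip
Initially there are no counters, and all these structures are set up in time $O(m+n)$. We also sort the edges by degree, which yields $D$ and the edges to be deleted in each round. As $m\leq|\SE|\,n^2$, this takes time $O(m\log n)$.

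\subsection{The Revised Algorithm}

\paragraph{Updates.}
Statement~\ref{line:delete} calls $\Detach(e)$ for each edge $e$ of degree $d$. Statement~\ref{line:paint} increases $j$ and calls $\Paint(j,d)$. These procedures are given in Algorithm~\ref{alg:updates}.

\begin{algorithm}[ht]
\caption{Maintaining the counters\label{alg:updates}}
\Proc{$\Detach(e)$}{
  \If{$e.\cnt\neq\Null$}{
    let $\tuple{x,r,c}$ be the key of $e.\cnt$, and decrease the counter by $1$\;
    \lIf{the counter is now $0$}{append $x$ to $\Delta[r,c]$}
  }
}
\BlankLine
\Proc{$\Paint(j,d)$}{
  \ForEach{$y\in X_j$ and each edge $e=\tuple{x,r,y}$ of degree greater than $d$}{
    $\Detach(e)$\;
    \If{$\latest[x,r]$ is $\Null$ or its key is not $\tuple{x,r,j}$}{
      $\latest[x,r]:=$ a new counter with the key $\tuple{x,r,j}$ and the value $0$\;
      append $x$ to $\Delta[r,j]$\;
    }
    $e.\cnt:=\latest[x,r]$, and increase this counter by $1$\;
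  }
}
\end{algorithm}

An edge leaves its counter exactly when it is deleted or its destination is repainted. When its destination is painted with $j$, a live edge $\tuple{x,r,y}$ joins the unique counter with the key $\tuple{x,r,j}$. So the counters remain correct.

During an update, the counters of previously used colors only decrease, and $x$ leaves $\Pre(r,c)$ exactly when the counter with the key $\tuple{x,r,c}$ reaches $0$. For a new color $j$, the set $\Pre(r,j)$ starts empty and only grows, and $x$ enters it exactly when its counter is created. Hence, after the update, each list $\Delta[r,c]$ enumerates $\Delta(r,c)$ without repetitions.

\paragraph{Refinement.}
For each changed pair $\tuple{r,c}$, the procedure $\Refine(d)$ calls $\SplitBy(\Delta[r,c],d)$ and empties $\Delta[r,c]$. It then empties the list of changed pairs. This is correct by Lemma~\ref{lem:delta}.

\paragraph{Splitting.}
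The procedure $\SplitBy(S,d)$ first moves each $x\in S$ from its list $X_i$ to $M_i$, noting the index $i$ when $M_i$ receives its first element. For each noted $i$, it then does the following.
\begin{enumerate}
\item If $M_i$ is longer than $X_i$, it exchanges the two lists, in constant time.
\item If $M_i$ is now empty, the component was contained in $S$ and has been restored. Otherwise, $M_i$ is the smaller part. The procedure then increases $k$, exchanges $M_i$ with the empty list $X_k$, sets the index of the vertices of $X_k$ to $k$, and extends $T$ in constant time.
\end{enumerate}
The smaller part of a component is no larger than its part inside $S$. So the call takes time $O(|S|)$ for non-empty $S$.

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:main}
Let $G$ be a finite fuzzy graph with $n\geq 2$ vertices, $m$ non-zero edges and label alphabets of bounded size. The fuzzy partition corresponding to the greatest fuzzy auto-bisimulation of $G$ under the G\"odel semantics can be computed in time $O((m+n)\log n)$.
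\end{theorem}

\begin{proof}
Lemma~\ref{lem:loops} removes the vertex labels at the cost of $O(n)$ new edges, which does not affect the bound. Run Algorithm~\ref{alg:main}, implemented as above. Its output is correct by Theorem~\ref{thm:correct}. The initialization and the final merging are within the bound.

A call of $\Refine$ takes time linear in the total length of the lists written by the preceding update. It therefore suffices to bound the time of the updates. There are at most $m+1$ rounds, and each edge is deleted at most once, so the deletions take time $O(m+1)$ in total.

Painting a vertex $y$ takes time $O(1+m_y)$, where $m_y$ is the number of its incoming edges, live or not. The vertex is painted at most once for each index that its component ever has. This index changes only when $y$ falls into the smaller part of a split, and then the size of its component is at least halved. Components never grow, so $y$ is painted at most $1+\log_2 n$ times. Since $\sum_{y\in V}(1+m_y)=n+m$, all painting takes time $O((m+n)\log n)$.
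\end{proof}

For every $l\geq 2$, this implies the bound $O((m\log l+n)\log n)$ of~\cite{Ng21}.

\section{Computing Fuzzy Bisimulations}\label{sec:two}

As in~\cite{Ng21}, two graphs are handled through their disjoint union. The reduction can be checked directly from the definition.

\begin{theorem}
Let $G_1$ and $G_2$ be finite fuzzy graphs over the same label alphabets of bounded size, with $n$ vertices and $m$ non-zero edges in total. The greatest fuzzy bisimulation between them under the G\"odel semantics can be computed in time $O(m\log n+n^2)$.
\end{theorem}

\begin{proof}
Let $V_1$ and $V_2$ be the vertex sets, let $G$ be the disjoint union of the graphs, and let $Z$ be the greatest fuzzy auto-bisimulation of $G$. Conditions \eqref{eq:forth} and~\eqref{eq:back} need checking only when their left side is positive. In that case, both triples in the inequality must be edges, and no edge of $G$ joins $V_1$ and $V_2$. Hence the restriction of $Z$ to $V_1\times V_2$ is a fuzzy bisimulation between $G_1$ and $G_2$. For the same reason, any fuzzy bisimulation between $G_1$ and $G_2$, extended by zeros, is a fuzzy auto-bisimulation of $G$, and so is at most $Z$. The restriction of $Z$ is therefore the required relation.

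To tabulate $Z$, fill an $n\times n$ table with $1$ and run the algorithm of Theorem~\ref{thm:main} on $G$. Whenever a component is split into $X_i$ and $X_k$ in round $d$, write $d$ into the entries for $X_i\times X_k$ and $X_k\times X_i$. Each entry is overwritten at most once, so the extra time is $O(n^2)$.
\end{proof}

\section{Conclusions}\label{sec:conc}

Under the G\"odel semantics, the greatest fuzzy auto-bisimulation of a finite fuzzy graph records when vertices become separated in one run of crisp partition refinement with edge deletions. This gives a short proof of Nguyen's theorem. For label alphabets of bounded size, it also gives the running time $O((m+n)\log n)$, the same as that of Paige and Tarjan's algorithm for crisp graphs. The input and output are those of the algorithm in~\cite{Ng21}, so ours can replace it in applications such as~\cite{Ng24,Ng25}.

\end{document}
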